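\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tn}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[3]

\begin{document}
\title{When Can Supervised Learning Beat a Coin Toss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many labeled samples are needed before some classifier predicts better than a coin toss. For an arbitrary concept class under an arbitrary fixed input distribution, with or without label noise, we determine this number within a factor of two from the pairwise correlations of the concepts alone. Learning from fewer than $n$ samples is impossible if the class carries a prior under which two independent concepts have correlation at least $u$ with probability at most $e^{-nu+o(n)}$. Conversely, if learning from $n$ samples is impossible, then such a prior exists with $n/2$ in place of $n$. Neither constant can be improved. The same criterion decides which subsets of the sphere are learnable in high dimensional Gaussian classification at constant Bayes error, and a version of it holds for every Bayesian prior. In the distribution-free setting we show that the worst-case threshold for VC dimension $V$ is $(2+o(1))V$. This closes the gap between the lower bound of Goldman, Kearns and Schapire and the upper bound of Helmbold and Warmuth.
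\end{abstract}

\section{Introduction}

When measurements are plentiful and labels are scarce, accurate classification is often out of reach. The first question is then whether the labels are of any use at all. Rohban, Ishwar, Orten, Karl and Saligrama \cite{Rohban} showed that they may not be. For two Gaussian classes in $\mathbb{R}^d$ with any fixed positive Bayes error, every rule trained on $o(d)$ samples has worst-case error at least $\frac12-o(1)$. They concluded that prior knowledge is indispensable, and proposed vanishing Haar measure of the parameter set as a necessary condition for doing better. They also noted that the usual bounds of learning theory do not yield so strong a form of impossibility, and that their own argument might not extend beyond Gaussian models.

This leaves open which prior knowledge is enough, and at what sample size. The purpose of this paper is to answer that question without any assumption on the shape of the parameter set, and for non-Gaussian problems as well.

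There are two main results. 1) A necessary and sufficient condition: For every fixed-distribution learning problem, and every subset of the Gaussian model of \cite{Rohban} with spherical covariance, one functional of the pairwise correlations locates the end of the coin toss regime within a factor of two in sample size. 2) A sharp distribution-free threshold: Some classes of VC dimension $V$ cannot be learned better than a coin toss from $(2-\epsilon)V$ noise-free samples, and the constant $2$ is optimal.

\section{Related results from Learning Theory}

Beating a coin toss is known as \emph{weak learning}. Goldman, Kearns and Schapire \cite{GKS} showed that its sample complexity is not determined by the VC dimension $V$, and gave classes that need about $V$ samples. Helmbold and Warmuth \cite{HW} showed that $2V-\Omega(\sqrt{V\log V})$ samples always give an inverse polynomial advantage. To our knowledge the factor of two between these bounds has remained open. The one-inclusion rule \cite{HLW,RBR} has error at most $V/(n+1)$. This is asymptotically optimal when $n\to\infty$ with $V$ fixed \cite{LLS}, a regime far from the coin toss.

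In the \emph{fixed distribution} setting, the packing lower bound of Benedek and Itai \cite{BI} for error $\epsilon$ uses concepts that are $2\epsilon$ apart, so it says little when $\epsilon$ is near $\frac12$. Pairwise correlations characterize weak learning from statistical queries up to polynomial factors \cite{Blum}, but query complexity can be exponentially larger than sample complexity. Learning curves are related to mutual information in \cite{HKS}, and mutual information is bounded through pairwise distances in \cite{HO}. The latter bounds lose constant factors, whereas weak learning depends on whether the information is within a factor $1-o(1)$ of its largest possible value.

The closest results concern the second moment method for planted models. There, a bound on the overlap of two independent signals is a standard \emph{sufficient} condition for the impossibility of detection or weak recovery \cite{BMNN,BMVVX,NWZ}, and the functional $\Phi_t$ below has the form of the exponent in \cite{AN,BMNN}. The upper bound in Theorem~\ref{main} is an instance of this method. For particular models the method has been matched within constant factors \cite{BMNN,BMVVX}. For Gaussian detection, converses are known under regularity conditions \cite{APV}. For linear codes, Samorodnitsky \cite{Sam20} bounded the weight distribution in terms of behavior under erasures. What is new here is a converse for weak learning that holds for \emph{every} class and \emph{every} prior.

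\section{Problem Formulation}

\noindent{\bf Two models:} An unknown parameter $f$ in a known nonempty set $\F$ determines the law $P_f$ of a pair $(X,Y)$ with $Y\in\{-1,+1\}$.

\emph{Fixed distribution model.} $X$ has a known law $P_X$ on an arbitrary measurable space, $\F$ is any set of measurable functions with values in $[-1,1]$, and $\E[Y|X]=f(X)$. We put $\ip{f}{f'}=\int ff'\,dP_X$. A concept class is the case in which every $f$ is $\pm1$ valued. Flipping labels with probability $\eta$ replaces $f$ by $(1-2\eta)f$.

\emph{Gaussian model.} $Y$ is uniform and $X=Yf+Z$ with $Z\sim\mathcal N(0,\mathbf I_d)$ independent of $Y$. Here $\F=a\mathcal H$ for any subset $\mathcal H$ of the unit sphere, $a>0$ is fixed, and $\ip{\cdot}{\cdot}$ is the Euclidean inner product. Up to scaling this is the family $\Theta_{\rm subset}$ of \cite{Rohban}. Its Bayes error is the Gaussian tail probability $Q(a)$.\\

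\noindent{\bf Advantage:} The training set $\Tn_n$ and the test pair $(X_0,Y_0)$ consist of $n+1$ independent draws from $P_f$. A classifier is a measurable function $g(X_0,\Tn_n)\in[-1,1]$, and it predicts $+1$ with probability $(1+g)/2$. Its \emph{advantage} is $\frac12$ minus its error probability, which equals $\frac12\E_f[Y_0g]$. The minimax advantage is
\[
A_n(\F):=\sup_g\inf_{f\in\F}\tfrac12\E_f[Y_0g].
\]
A \emph{prior} is a finitely supported probability measure $\pi$ on $\F$. The Bayes advantage $A_n(\pi)$ is defined in the same way, with the infimum replaced by the average over $\pi$.\\

\noindent{\bf Correlation functionals:} All logarithms are natural. For $t\ge0$ let
\begin{gather*}
Z_t(\nu):=\sum_{f,f'}\nu(f)\nu(f')e^{t\ip{f}{f'}},\\
\En_t(\F):=\inf_\nu\log Z_t(\nu),
\end{gather*}
where $\nu$ ranges over priors. For a single prior let
\[
\Phi_t(\pi):=\max_{F\sim\pi,\,F'\sim\pi}\big\{t\E\ip{F}{F'}-I(F;F')\big\},
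\]
where the maximum is over all couplings and $I$ is mutual information. The independent coupling shows that $\Phi_t\ge0$. Since $\Phi_t$ is convex in $t$ and $\Phi_0=0$, it is nondecreasing.\\

\noindent{\bf Distribution-free error:} For a concept class $\mathcal C$ on a finite set, consider all laws of $(X,Y)$ that have Bayes error $\eta$ and a Bayes rule in $\mathcal C$. Let $P_\eta(n,V)$ be the minimax error probability over these laws, maximized (as a supremum) over classes of VC dimension at most $V$.\\

\noindent{\bf Goal:} We want to know when $A_n\to0$ along a sequence of problems with $n\to\infty$, and when $P_\eta(n,V)\to\frac12$. The input space, $P_X$, $d$ and $\F$ may all change along the sequence.

\section{Main Results}

\begin{theorem}\label{main}
In either model, for every prior $\pi$, all integers $m>n\ge1$ and every $\epsilon\in(0,1)$,
\begin{align}
A_n(\pi)&\le\sqrt{\frac{\Phi_m(\pi)}{2(m-n)}},\label{upper}\\
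A_n(\pi)&\ge c\left(\frac{\Phi_{(1-\epsilon)n/2}(\pi)}{n}-e^{-\epsilon^2n/2}\right).\label{lower}
\end{align}
Here $c=\frac12$ in the fixed distribution model and $c=1/(2\max\{a,a^2\})$ in the Gaussian model. Both inequalities also hold with $A_n(\F)$ and $\En_t(\F)$ in place of $A_n(\pi)$ and $\Phi_t(\pi)$.
\end{theorem}

Call a sequence of problems \emph{$t$-spread} if there are priors $\nu$ such that independent $F,F'\sim\nu$ satisfy
\[
\Pr\big(\ip{F}{F'}\ge u\big)\le e^{-tu+o(n)}\quad\text{uniformly in }u\ge0 .
\]

\begin{corollary}\label{crit}
In either model:
\begin{enumerate}
\item[(i)] If the problems are $n$-spread, then $A_{\lfloor(1-\epsilon)n\rfloor}(\F)\to0$ for every $\epsilon\in(0,1)$.
\item[(ii)] If $A_n(\F)\to0$, then the problems are $(n/2)$-spread.
\end{enumerate}
Both constants are optimal, even for noise-free concept classes. Statement (i) fails if $1-\epsilon$ is replaced by any $\lambda>1$, and (ii) fails if $n/2$ is replaced by $\lambda n$ for any $\lambda>\frac12$.
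\end{corollary}

\begin{corollary}\label{comp}
Fix $\lambda,\epsilon>0$. Let $\F$ and $\F'$ be sequences of problems, possibly from different models, with surjections $\varphi:\F\to\F'$ such that
\[
\ip{\varphi(f)}{\varphi(f')}\ge\lambda\ip{f}{f'}\quad\text{for all }f,f'\in\F .
\]
If $\liminf A_n(\F)>0$, then $\liminf A_{n'}(\F')>0$ for $n'=\lceil(2+\epsilon)n/\lambda\rceil$.
\end{corollary}

\begin{corollary}\label{haar}
In the Gaussian model, if $n/d\to0$ and $\mathcal H$ has Haar measure $\vol(\mathcal H)\ge e^{-o(d)}$, then $A_n(\F)\to0$.
\end{corollary}

\begin{theorem}\label{vc}
For all $n,V\ge1$, $\eta\in[0,\frac12)$ and $0\le p\le\frac12-\eta$,
\begin{equation}\label{vclower}
P_\eta(n,V)\ge(p+\eta)\Pr\big(\Bin(n,p)<V\big).
\end{equation}
For $\eta=0$ and $K\sim\Bin(n,\frac12)$,
\begin{equation}\label{vctwo}
\tfrac14\Pr(K=V)\le\tfrac12-P_0(n,V)\le\tfrac12\Pr(K\ge V).
\end{equation}
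As $V\to\infty$, uniformly in $n$,
\[
P_0(n,V)=(1+o(1))\min\{\tfrac12,\,V/n\}.
\]
For fixed $k>\frac12$, the least $n$ with $P_0(n,V)\le\frac12-V^{-k}$ is $2V-\Theta(\sqrt{V\log V})$.
\end{theorem}

The new part of Theorem~\ref{vc} is \eqref{vclower}. The matching upper bound on the error is taken from \cite{RBR}. All proofs are in Section~\ref{proofs}.

\section{Discussion}

Corollary~\ref{crit} says that, up to a factor of two in sample size, there is only one reason why a coin toss can be unbeatable: the class contains a family whose correlations have an exponential tail on the scale $1/n$. Dependence among three or more concepts can move the threshold by that factor and no more.

The optimization in $\En_t$ and $\Phi_t$ is needed. Suppose that $n\to\infty$ and that one concept is given extra prior mass $e^{-\sqrt n}$. The Bayes advantage changes by $o(1)$, but $\log Z_n(\pi)$ becomes $n-o(n)$. So the plain second moment of a given prior admits no converse. Lemma~\ref{dual} shows that $\Phi_t$ is the second moment after the best reweighting, with a charge for the reweighting.

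Corollary~\ref{comp} has three notable special cases.
\begin{itemize}
\item \emph{Contraction.} For concept classes, $\ip{f}{f'}=1-2\Pr(f\ne f')$. An image of a class under a map that does not increase disagreement probabilities therefore needs at most $2+\epsilon$ times as many samples. The two input spaces may be unrelated.
\item \emph{Constant Bayes error.} Label noise of rate $\eta$ multiplies the threshold of every concept class by $(1-2\eta)^{-2}$, up to a factor $2+\epsilon$ in either direction.
\item \emph{Universality of the Gaussian model.} A finite concept class is a set of unit vectors in $L^2(P_X)$, so it defines a set $\mathcal H$. Its threshold is $a^2$ times that of the Gaussian problem on $\mathcal H$, again up to a factor $2+\epsilon$.
\end{itemize}

Corollary~\ref{haar} uses only \eqref{upper}. It contains the impossibility theorem of \cite{Rohban} and shows that useful prior knowledge must have exponentially small measure. This order is correct, since the cap $\{h:h_1\ge\delta\}$ has measure $e^{-O(\delta^2d)}$ for small fixed $\delta$, and on it the sign of the first coordinate has error at most $Q(a\delta)$.

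The two sides of Theorem~\ref{main} differ by a square root. No criterion based on inner products can avoid this in the fixed distribution model. The constant function $\delta$ and the indicator of a set of measure $\delta^2$ have equal norms, while the corresponding advantages are $\delta/2$ and $\delta^2/2$.

The converse rests on Lemma~\ref{key}, which can be written as
\[
I(F;\sqrt t\,F+Z)\le I(F;F')+\tfrac t4\E\|F-F'\|^2
\]
for any $F'$ with the same law as $F$, where $Z$ is independent standard Gaussian noise. With $\frac t2$ in place of $\frac t4$ this is the elementary rate-distortion bound. The constant $\frac14$ is what we need: for centered $F$ and independent $F'$ it gives exactly the trivial bound $\frac t2\E\|F\|^2$, so every better coupling certifies that something can be learned.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

The plan is to compare the training data with data whose labels are coin tosses. The advantage is governed by the growth of the divergence between the two. We bound this divergence from above by a second moment, and from below by a coupling in a Gaussian channel.

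\begin{lemma}\label{dual}
$\Phi_t(\pi)=\min_\nu\{\log Z_t(\nu)+2\KL(\pi\|\nu)\}$. Consequently $\inf_\pi\Phi_t(\pi)=\En_t(\F)$.
\end{lemma}
\begin{proof}
For a coupling $\Gamma$ of $\pi$ with itself, $\KL(\Gamma\|\nu\otimes\nu)=I(F;F')+2\KL(\pi\|\nu)$. The Gibbs variational inequality gives
\[
t\E\ip{F}{F'}-I(F;F')\le\log Z_t(\nu)+2\KL(\pi\|\nu),
\]
with equality if $\Gamma(f,f')=\nu(f)\nu(f')e^{t\ip{f}{f'}}/Z_t(\nu)$. Minimize the right side over priors on the support of $\pi$. It is infinite on the boundary of the simplex, and it is unchanged when the vector $\nu$ is rescaled. So there is an interior minimizer, at which all partial derivatives vanish:
\[
\sum_{f'}\nu(f')e^{t\ip{f}{f'}}/Z_t(\nu)=\pi(f)/\nu(f).
\]
This says that the displayed $\Gamma$ has marginals $\pi$, so equality is attained. For the last claim, the formula gives $\Phi_t(\pi)\ge\En_t(\F)$ and $\Phi_t(\nu)\le\log Z_t(\nu)$.
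\end{proof}

\noindent\emph{Step 1: the upper bound.} Let $P_*$ be the law under which $Y$ is uniform and independent of $X$, with $X\sim P_X$ or $X\sim\mathcal N(0,\mathbf I_d)$ according to the model. The density $L_f=dP_f/dP_*$ is $1+yf(x)$ or $\exp(y\ip{f}{x}-a^2/2)$. In both models
\begin{equation}\label{second}
0\le\E_*[L_fL_{f'}]\le e^{\ip{f}{f'}}.
\end{equation}
Write $P_\pi^n=\sum_f\pi(f)P_f^{\otimes n}$ and $D_n=\KL(P_\pi^n\|P_*^{\otimes n})$. Let $R_n$ be the conditional law of a new pair given $\Tn_n$. By the chain rule,
\[
\Delta_n:=D_{n+1}-D_n=\E\KL(R_n\|P_*).
\]
The laws $R_n$ form a martingale and divergence is convex, so $\Delta_n$ is nondecreasing. Under $P_*$ every classifier is correct with probability $\frac12$. The inequalities of Pinsker and Jensen therefore give
\begin{equation}\label{pinsker}
A_n(\pi)\le\sqrt{\Delta_n/2}\le\sqrt{\frac{D_m}{2(m-n)}}.
\end{equation}
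Take the minimizer $\nu$ of Lemma~\ref{dual} for $t=m$, and let $\ell=dP_\nu^m/dP_*^{\otimes m}$. Then
\begin{align*}
D_m&=\KL(P_\pi^m\|P_\nu^m)+\E_{P^m_\pi}\log\ell\\
&\stackrel{(i)}{\le}2\KL(P_\pi^m\|P_\nu^m)+\log\E_{P^m_\nu}\ell\\
&\stackrel{(ii)}{\le}2\KL(\pi\|\nu)+\log Z_m(\nu)=\Phi_m(\pi).
\end{align*}
Here $(i)$ is the Gibbs inequality, and $(ii)$ follows from data processing and \eqref{second}. This proves \eqref{upper}.\\

\noindent\emph{Step 2: the Gaussian channel.} The support of $\pi$ spans a finite dimensional Euclidean space. Let $F\sim\pi$, let $B$ be an independent standard Brownian motion in that space, and put
\[
W_s=sF+B_s,\qquad M_s=\E[F\,|\,W_{[0,s]}].
\]
The endpoint $W_s$ is sufficient for $F$. We use two classical facts, valid for any finitely valued $F$. First, the innovation process $W_s-\int_0^sM_u\,du$ is a standard Brownian motion \cite{FKK}. Second, by Duncan's formula \cite{Duncan},
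\[
I(F;W_{[0,t]})=\tfrac12\int_0^t\E\|F-M_s\|^2ds .
\]
Let $G_t$ be the divergence of the law of $W_t$ from $\mathcal N(0,t\mathbf I)$. The conditional divergence given $F$ is $\frac t2\|F\|^2$, so
\begin{equation}\label{duncan}
G_t=\tfrac t2\E\|F\|^2-I(F;W_t)=\tfrac12\int_0^t\E\|M_s\|^2ds .
\end{equation}

\begin{lemma}\label{key}
$G_t\ge\Phi_{t/2}(\pi)$.
\end{lemma}
\begin{proof}
Fix a coupling $(F,F')$ and write $I=I(F;F')$. The idea is to build the noise in the observation of $F$ from the innovations of an observation of $F'$. (Information constrained couplings of a signal with Gaussian noise are related to estimation error in \cite{IMMSE}.)

Let $B$ be independent of $(F,F')$, and set
\begin{gather*}
W'_s=sF'+B_s,\qquad M'_s=\E[F'\,|\,F,W'_{[0,s]}],\\
U=W'_t-\int_0^tM'_s\,ds,\qquad J=I(F';W'_{[0,t]}\,|\,F).
\end{gather*}
Apply the two classical facts conditionally on $F$. The first shows that $U\sim\mathcal N(0,t\mathbf I)$ and that $U$ is independent of $F$. Hence $tF+U$ has the law of $W_t$. The second, together with $\E\ip{F'}{B_t}=0$, gives
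\begin{equation}\label{k1}
\E\ip{F'}{U}=\int_0^t\E\|F'-M'_s\|^2ds=2J .
\end{equation}
By the chain rule, $I(F';F,W'_{[0,t]})=I+J$. Both $(F,U)$ and $W'_t$ are functions of $(F,W'_{[0,t]})$. Data processing and \eqref{duncan} applied to $F'\sim\pi$ give
\begin{equation}\label{k2}
I(F';F,U)\le I+J,\qquad \tfrac t2\E\|F'\|^2-G_t\le I+J .
\end{equation}
Now
\begin{align*}
G_t&=\E\log\sum_f\pi(f)\exp\big(\ip{f}{tF+U}-\tfrac t2\|f\|^2\big)\\
&\stackrel{(i)}{\ge}\E\ip{F'}{tF+U}-\tfrac t2\E\|F'\|^2-I(F';F,U)\\
&\stackrel{(ii)}{\ge}t\E\ip{F}{F'}+2J-(G_t+I+J)-(I+J)\\
&=t\E\ip{F}{F'}-2I-G_t .
\end{align*}
Step $(i)$ is the Gibbs inequality, applied for each value of $(F,U)$ to the conditional law of $F'$. Step $(ii)$ uses \eqref{k1} and \eqref{k2}. Thus $G_t\ge\frac t2\E\ip{F}{F'}-I$ for every coupling.
\end{proof}

\noindent\emph{Step 3: the lower bound in the Gaussian model.} The sum $\sum_{i=1}^nY_iX_i$ is sufficient for $F$ and has the same joint law with $F$ as $W_n$. So $M_n$ is the posterior mean. Since $\E\|M_s\|^2$ is nondecreasing, \eqref{duncan} and Lemma~\ref{key} give
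\[
\E\|M_n\|^2\ge2\Phi_{n/2}(\pi)/n .
\]
Let $b=\max\{a,a^2\}$ and use the classifier $g=\sin(\ip{M_n}{X_0}/b)$. Averaging over the test noise,
\[
\E[Y_0g\,|\,\Tn_n,F]=e^{-\|M_n\|^2/(2b^2)}\sin(\ip{M_n}{F}/b).
\]
We have $\sin u\ge u-|u|^3/6$ and $\|M_n\|\le\|F\|=a$. The posterior mean of the sine is therefore at least
\[
\frac{\|M_n\|^2}{b}\Big(1-\frac{a^4}{6b^2}\Big)\ge\frac{5\|M_n\|^2}{6b}.
\]
The exponential factor is at least $e^{-1/2}$, and $\frac56e^{-1/2}>\frac12$. Hence
\[
A_n(\pi)\ge\frac{\E\|M_n\|^2}{4b}\ge\frac{\Phi_{n/2}(\pi)}{2bn},
\]
which implies \eqref{lower}.\\

\noindent\emph{Step 4: the lower bound in the fixed distribution model.} We trade Gaussian observation time for labeled samples continuously. This is a form of the comparison with erasure channels in \cite{Sam16,PW}. A sign with mean $u$ has divergence
\[
\Psi(u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}
\]
from a uniform sign, and $u^2/2\le\Psi(u)\le u^2\log2$ for $|u|\le1$.

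Suppose that both $\Tn_j$ and $W_{[0,s]}$ are observed, independently given $F$. Let $D(j,s)$ be the divergence of their joint law from the product of $P_*^{\otimes j}$ and Wiener measure. Let $M_{j,s}$ be the posterior mean of $F$, and let $q(j,s)=\E\|M_{j,s}\|^2\le1$. A new label at $x$ has conditional mean $M_{j,s}(x)$, so the chain rule gives
\begin{equation}\label{h1}
D(j+1,s)-D(j,s)=\E\!\int\!\Psi(M_{j,s})\,dP_X\ge\tfrac12q(j,s).
\end{equation}
The chain rule and \eqref{duncan}, applied to the posterior given $\Tn_j$, give
\begin{equation}\label{h2}
D(j,s)=D_j+\tfrac12\int_0^sq(j,u)\,du .
\end{equation}
By Bayes' formula and bounded convergence, $q(j,s)$ is continuous in $s$. Let $N_r$ be Poisson with mean $r$, and put $\bar D(r,s)=\E D(N_r,s)$. Since $0\le D(j,s)\le j+s$, this series can be differentiated termwise and $\bar D$ is continuously differentiable. By \eqref{h1} and \eqref{h2},
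\begin{align*}
\partial_r\bar D&=\E[D(N_r+1,s)-D(N_r,s)]\\
&\ge\tfrac12\E q(N_r,s)=\partial_s\bar D .
\end{align*}
So $\bar D(r,t-r)$ is nondecreasing in $r$, and Lemma~\ref{key} gives
\[
\bar D(t,0)\ge\bar D(0,t)=G_t\ge\Phi_{t/2}(\pi).
\]
On the other hand, $\Delta_j$ is nondecreasing and at most $1$, so
\[
\bar D(t,0)=\int_0^t\E\Delta_{N_r}\,dr\le t\big(\Delta_n+\Pr(N_t>n)\big).
\]
For $t=(1-\epsilon)n$, Chernoff's bound gives $\Pr(N_t>n)\le e^{n(\epsilon+\log(1-\epsilon))}\le e^{-\epsilon^2n/2}$. Finally, predicting the sign of $M_{n,0}(X_0)$ has advantage $\frac12\E|M_{n,0}(X_0)|\ge\frac12\Delta_n$. These bounds together prove \eqref{lower}.\\

\noindent\emph{Step 5: the minimax form.} Classifiers form the unit ball of an $L^\infty$ space over the reference law. This ball is convex and weak-$*$ compact. Each $P_f$ has a density with respect to $P_*$, so $g\mapsto\E_f[Y_0g]$ is linear and weak-$*$ continuous. The minimax theorem \cite{Fan} allows the supremum and infimum to be exchanged for a payoff that is affine in each of two convex variables and continuous in a compact one. Hence $A_n(\F)=\inf_\pi A_n(\pi)$. Take the infimum over $\pi$ in \eqref{upper} and \eqref{lower}, and apply Lemma~\ref{dual}. \hfill$\square$

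\subsection{Proof of Corollary \ref{crit}}

Let $\rho$ be $1$ or $a^2$ according to the model, so that $|\ip{f}{f'}|\le\rho$. For $t$ of order $n$, being $t$-spread is equivalent to $\En_t=o(n)$. One direction is Markov's inequality. The other follows from
\[
Z_t(\nu)\le1+\int_0^\rho te^{tu}\Pr(\ip{F}{F'}\ge u)\,du .
\]
Statement (i) is now immediate from \eqref{upper}. If $A_n(\F)\to0$, then \eqref{lower} gives $\En_{(1-\epsilon)n/2}=o(n)$ for every $\epsilon$. Since $\En_t$ is $\rho$-Lipschitz in $t$, we get $\En_{n/2}=o(n)$, which is (ii).

\emph{Optimality of (i).} Let $X=(i,j)$ be uniform on $\{1,\dots,k\}^2$, and let $f_w(i,j)=w_iw_j$ for $w\in\{\pm1\}^k$. Under the uniform prior $\nu$, the correlation is $(S/k)^2$, where $S$ is a sum of $k$ independent signs. With $\xi$ standard normal and $t<k/2$,
\[
Z_t(\nu)=\E e^{\sqrt{2t}\,\xi S/k}\le\E e^{t\xi^2/k}=(1-2t/k)^{-1/2}.
\]
Given $\lambda>1$, the problems are thus $n$-spread for $n=\lfloor k/(2\sqrt\lambda)\rfloor$. A training set of size $\lfloor\lambda n\rfloor$ is a random graph with mean degree tending to $\sqrt\lambda>1$. With probability tending to one it has a component of linear size \cite{ER}. The label of any pair within a component is the product of the labels along a connecting path. Guessing on all other pairs gives an advantage bounded away from zero for every $w$.

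\emph{Optimality of (ii).} Given $\lambda>\frac12$, choose a rational $\theta\in(0,1)$ and $\epsilon>0$ with $\Psi(\theta)<(1-\epsilon)\lambda\theta^2$. Let $X$ be uniform on $\{0,1\}^k$, and let $\F$ consist of the functions $\theta\chi$, where $\chi$ ranges over the $2^k$ parities. Put
\[
m=\lfloor k\log2/\Psi(\theta)\rfloor,\qquad n=\lfloor(1-\epsilon)m\rfloor .
\]
The diagonal terms of $Z_t$ give $\En_{\lambda n}\ge\lambda n\theta^2-k\log2=\Omega(n)$. So the problems are not $\lambda n$-spread.

Take the uniform prior, and let $\Lambda$ be the likelihood ratio of the true parameter against $P_*$ on $m$ samples. It depends only on which labels were flipped. Given the flips, the likelihood ratio of every other parameter has mean one, by orthogonality of parities. Jensen's inequality gives
\[
D_m\le\E\log(1+2^{-k}\Lambda)=O(\sqrt m),
\]
because $\log\Lambda$ has mean $m\Psi(\theta)\le k\log2$ and variance $O(m)$. By \eqref{pinsker}, $A_n(\F)\to0$.

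To remove the noise, append to $X$ an independent uniform coordinate $v\in\{1,\dots,r\}$, where $r(1+\theta)/2$ is an integer. Take all concepts whose average over $v$ is one of the functions $\theta\chi$. Averaging over $v$ is an orthogonal projection, and
\[
Z_t(\nu)=\sum_{j\ge0}\frac{t^j}{j!}\big\|\E_\nu F^{\otimes j}\big\|^2
\]
cannot increase under such a projection. So the new class has $\En_t$ at least as large as before. Now choose $\chi$ uniformly, and arrange the signs in $v$ uniformly and independently for each $x$. When the $n+1$ sampled values of $x$ are distinct, the labels have exactly the law of the noisy model. This event has probability tending to one, so again $A_n\to0$. \hfill$\square$

\subsection{Proof of Corollary \ref{comp}}

Every prior $\nu'$ on $\F'$ is the image of a prior $\nu$ on $\F$, and $Z_{t/\lambda}(\nu')\ge Z_t(\nu)$ term by term. Hence $\En_{t/\lambda}(\F')\ge\En_t(\F)$. For $m=\lceil(1+\epsilon/4)n\rceil$, inequality \eqref{upper} gives $\En_m(\F)=\Omega(n)$. For a small fixed $\epsilon'>0$ and all large $n$ we have $(1-\epsilon')n'/2\ge m/\lambda$. Apply \eqref{lower} to $\F'$ with $n'$ and $\epsilon'$. \hfill$\square$

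\subsection{Proof of Corollary \ref{haar}}

Let $L=-\log\vol(\mathcal H)$. If $H$ is uniform on the sphere and $h$ is a unit vector, then $\E e^{s\ip{h}{H}}\le e^{s^2/(2d)}$. Conditioning $H$ to lie in $\mathcal H$ multiplies this bound by at most $e^L$. Empirical measures of large samples from the conditioned law are priors, and they show that
\[
\En_m(\F)\le L+m^2a^4/(2d).
\]
Take $m=2n+\lceil\sqrt{Ld}\,\rceil=o(d)$, so that $2(m-n)\ge m$. Then \eqref{upper} gives $A_n(\F)^2\le\sqrt{L/d}+ma^4/(2d)\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{vc}}

The idea is to use a class in which only one of the two labels carries information about the concept. Let the domain be $\mathbb F_q^{V+1}$ for a large prime $q$. For $w\ne0$, let $c_w$ equal $+1$ on the hyperplane $H_w=\{x:w\cdot x=0\}$ and $-1$ elsewhere.

A shattered set is linearly independent, since a point in the span of positive points is positive. It also lies in a hyperplane, since all its points can be labeled $+1$. So the VC dimension is at most $V$.

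For each $w$, generate a sample of one of three types:
\begin{itemize}
\item with probability $p$, take $X$ uniform on $H_w$ and $Y=+1$;
\item with probability $\eta$, take $X$ uniform off $H_w$ and $Y=+1$;
\item otherwise take $X$ uniform off $H_w$ and $Y=-1$.
\end{itemize}
Since $\eta\le1-p-\eta$, the concept $c_w$ is a Bayes rule and its error is $\eta$.

Choose $w$ uniformly, and condition on the types of all $n+1$ samples. Suppose that $j\le V$ of them are of the first type. We claim that the inputs are then within $o(1)$ in total variation, as $q\to\infty$, of independent uniform points of the domain. Each input off $H_w$ can be replaced by a uniform point independent of $w$, at a cost of $1/q$. The $j$ inputs on $H_w$ are linearly independent except with probability at most $\sum_{i<j}q^{i-V}\le1/(q-1)$. After averaging over $w$, their joint law is invariant under invertible linear maps. Given linear independence, it is therefore uniform on independent $j$-tuples. The same is true of $j$ uniform points of the domain, which proves the claim.

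Now fix the training types, with fewer than $V$ of the first type. Whatever the type of the test sample, the classifier sees the same distribution up to $o(1)$. The test label is $+1$ with probability $p+\eta\le\frac12$, so the conditional error is at least $p+\eta-o(1)$. Averaging over the training types and letting $q\to\infty$ proves \eqref{vclower}.

For the other direction, write $\binom{n}{\le v}=\sum_{i\le v}\binom ni$. By \cite{RBR}, for every class of VC dimension at most $V$ and every noise-free distribution realized by it, the randomized one-inclusion rule has error at most
\[
\binom{n}{\le V-1}\Big/\binom{n+1}{\le V}\ \le\ \min\Big\{\frac12,\frac{V}{n+1}\Big\}.
\]
Since $\binom{n+1}{\le V}=2\binom{n}{\le V-1}+\binom nV\le2^{n+1}$, its advantage is at least $2^{-n-2}\binom nV$. Together with \eqref{vclower} at $p=\frac12$, this proves \eqref{vctwo}.

For the asymptotic formula, take $p=(1-V^{-1/3})\min\{\frac12,V/n\}$. Chebyshev's inequality gives $\Pr(\Bin(n,p)\ge V)\le V^{-1/3}$, so \eqref{vclower} matches the upper bound.

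For the last claim, Hoeffding's inequality gives $\Pr(K\ge V)\le e^{-(2V-n)^2/(4V)}$ when $n\le2V$. So advantage $V^{-k}$ requires $n\ge2V-2\sqrt{kV\log V}$. For $n=2V-\lfloor s\sqrt{V\log V}\rfloor$, Stirling's formula gives $\Pr(K=V)=V^{-1/2-s^2/4+o(1)}$. By \eqref{vctwo}, this $n$ suffices when $s^2<4k-2$. \hfill$\square$

\section{Concluding Remarks}

Under a fixed input distribution, and for Gaussian classes with known spherical covariance, the value of prior knowledge for beating a coin toss can be read from pairwise correlations, up to an unavoidable factor of two for this criterion. The results are statistical, and the classifiers they provide need not be efficient. They do not cover parameter sets with unknown covariance. In the distribution-free setting the threshold is sharp only at Bayes error zero. The construction in Theorem~\ref{vc} also hides the input distribution, and we do not know whether $(2-o(1))V$ samples can still be necessary when that distribution is given to the learner.

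\end{document}
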